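# Bounding the Cost of Cardinality Solving with Linear-Size Formulas for Permutations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The solver for finite sets with cardinality that Cristiá and Rossi added to {log} relies on a routine for *flat* formulas: conjunctions of union, disjointness and size constraints on variables with linear equations and inequalities. The routine may solve doubly exponentially many integer linear programs. We study how far it can be improved. Our main construction is a flat formula with $O(r)$ symbols that defines the $r!$ permutations of $0,\dots,r-1$. It implies, unconditionally, that translating set constraints on $n$ variables, independently of the arithmetic constraints, into $K$ programs with $v$ integer variables each requires $v+\log K=\Omega(n\log n)$ in the worst case. It also implies that, unless FPT = W[1], flat formulas with $n$ variables and $L$ bits cannot be decided in time $n^{o(n)}L^{O(1)}$, where the little-o is effective. A new procedure matches both bounds. It extends to the whole language, nested sets included, in time $\ell^{O(\ell)}L^{O(1)}$ for formulas with $\ell$ symbols. Time $\ell^{o(\ell)}L^{O(1)}$ would make Subset Sum subexponential in the number of items.

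## 1 Introduction

Verification conditions often mention both the contents of a collection and its size. The usual way to decide them is to split the sets into Venn regions, give each region an integer variable, and call an integer linear programming (ILP) solver. The cost of this method depends on how many programs are generated and on how many variables each one has.

Cristiá and Rossi (2021) follow this route in the Constraint Logic Programming tool {log}. Their language $\mathcal L_{|\cdot|}$ combines nested finite sets, cardinality and linear arithmetic. After a rewriting phase, a routine called $\mathsf{solve\_size}$, adapted from Zarba (2002), collects the admissible Venn regions and tries one integer program for each set of regions. With $n$ variables this means up to $2^{2^n}$ programs. In their Section 7.4 the authors identify this step as the bottleneck and observe that its dependence on the number of variables is unclear. They also ask whether polynomial-time inference rules could yield a decision procedure.

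In this paper we show that the cost of this step is $n^{\Theta(n)}$. The lower bound is unconditional for solvers that translate the set constraints into integer programs without inspecting the arithmetic constraints. For arbitrary algorithms it assumes FPT ≠ W[1]. Neither half of the problem is this expensive: the Venn regions can be listed in about $2^n$ steps, and ILP in $n$ variables takes randomized time $(\log n)^{O(n)}$ times a polynomial (Reis and Rothvoss 2023).

The extra cost comes from the expressive power of the combination. We show that $O(r)$ constraints, each of constant length, can state that one list of $r$ bounded integers is a rearrangement of another. This is fewer, by a logarithmic factor, than the comparators of a sorting network. The formula stores short permutations in the sizes of sets indexed by the points of a finite plane, applies them through chains of sets, and lets many such gadgets share their set constraints.

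Our contributions are the following, where $L$ is the bit size of the input:

- *a)* a flat formula of linear length for rearrangements (Theorem 1);
- *b)* an unconditional lower bound for the translations just described (Theorem 2);
- *c)* a proof that time $n^{o(n)}L^{O(1)}$ implies FPT = W[1], and a similar bound in the number of symbols, based on Subset Sum (Theorems 3 and 4);
- *d)* procedures that match these bounds (Theorems 5 and 6).

We do not use the Exponential Time Hypothesis (ETH), which recent manuscripts claim to refute (see Kundu et al. 2026).

*Structure of the paper.* Section 2 fixes the language and the measures of input size. The formula for permutations is built in Section 3, and the lower bounds are derived from it in Section 4. Section 5 gives the matching solver and discusses inference rules. Earlier work is reviewed in Section 6, and Section 7 concludes. Two proofs are deferred to the appendices.

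## 2 Flat formulas: the input of the cardinality solver

This section recalls $\mathcal L_{|\cdot|}$ and isolates the fragment used in our lower bounds. We write $[k]=\{0,\dots,k-1\}$. For a finite set $X$ of vectors, $\mathbb NX$ is the set of all finite sums of members of $X$, with repetitions and the empty sum allowed.

### 2.1 Syntax and semantics

Terms of $\mathcal L_{|\cdot|}$ denote sets, integers or ur-elements. Set terms are built from variables, $\emptyset$ and $\{x\sqcup A\}$, which denotes $\{x\}\cup A$ for $x$ of any sort. Integer terms are linear. Ur-terms are built from variables and uninterpreted symbols. As in Dovier et al. (2000), we read these symbols as free constructors and take all values to be hereditarily finite and well-founded. We assume that infinitely many constants are available.

Formulas combine, by $\land$ and $\lor$, constraints based on $=$, $\neq$, $\in$, $\notin$, $\le$ and on three further predicates:

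- $un(A,B,C)$, meaning $C=A\cup B$;
- $A\parallel B$, meaning $A\cap B=\emptyset$;
- $size(A,m)$, meaning $|A|=m$.

**Definition 1 (Flat formulas).** A *set pattern* is a conjunction of constraints $un(A,B,C)$ and $A\parallel B$ whose arguments are variables, with $A$ and $B$ distinct. A *flat formula* is a conjunction of a set pattern, constraints $size(A,m)$ whose arguments are variables, and linear equations and inequalities. □

Flat formulas are irreducible in the sense of Cristiá and Rossi. They reach $\mathsf{solve\_size}$ unchanged, apart from added constraints $0\le m$.

**Definition 2 (Measures).** For a formula, $n$ is its number of variables and $L$ is its size in bits, with integers written in binary. Its *length* $\ell$ is its number of symbols, where each variable and each integer constant is one symbol. □

Throughout, $n^{o(n)}$ stands for $O(n^{n/\lambda(n)})$, for some positive, computable, non-decreasing and unbounded function $\lambda$. A formula *defines* a relation on a tuple of its integer variables if the relation consists exactly of the values that the tuple takes in solutions.

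### 2.2 Size vectors

**Definition 3 (Size vectors).** Let $\Gamma$ be a set pattern and $\bar P=(P_1,\dots,P_d)$ a tuple of set variables. Then $M(\Gamma,\bar P)$ is the set of vectors $(|P_1|,\dots,|P_d|)$ over all solutions of $\Gamma$. □

The *Boolean solutions* of $\Gamma$ are obtained by reading $un(A,B,C)$ as $C\leftrightarrow(A\lor B)$ and $A\parallel B$ as $\lnot(A\land B)$. If $X\subseteq\{0,1\}^d$ is the set of their restrictions to $\bar P$, then
$$M(\Gamma,\bar P)=\mathbb NX. \tag{1}$$
Indeed, each element of a solution contributes its membership vector, which lies in $X$. Conversely, a sum of members of $X$ is realized by taking a new element for each summand.

### 2.3 Derived constraints

With fresh auxiliary variables, set patterns express the following.

- $C=A\cap B$ is $un(C,N_1,A)\land un(C,N_2,B)\land N_1\parallel N_2$.
- $A=\emptyset$ is $un(A,N,N)\land A\parallel N$.
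- A union of $k$ sets takes $O(k+1)$ constraints, by naming the partial unions.
- Pairwise disjointness of $k$ sets takes $O(k)$ constraints, by making each set disjoint from the union of its predecessors.

## 3 $\mathit{rearr}$: a linear-size formula for permutations

Let $\mathrm{Perm}(r)$ be the set of vectors in $[r]^r$ with pairwise distinct entries. We first define many short permutations at once. Then we use them to move integers, and finally we compose them into one long permutation.

### 3.1 Sharing set constraints

A set pattern has to be written only once, however often it is used.

**Lemma 1 (Sharing).** *Let $\Gamma$ have $g$ constraints, let $\bar P$ have $d\ge1$ entries, and let $T\ge1$. The relation "$c_1,\dots,c_T\in M(\Gamma,\bar P)$" is defined by a flat formula of length $O(g+Td)$. In particular, for $X\subseteq\{0,1\}^d$, the relation "$c_1,\dots,c_T\in\mathbb NX$" is defined in length $O(|X|d+Td)$.*

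*Proof.* Take one copy of $\Gamma$ and new, pairwise disjoint sets $R_1,\dots,R_T$. Require $|R_t\cap P_k|=c_{t,k}$ for all $t$ and $k$.

Intersecting all the sets of a solution of $\Gamma$ with $R_t$ gives another solution of $\Gamma$. Hence $c_t\in M(\Gamma,\bar P)$. Conversely, choose solutions of $\Gamma$ with size vectors $c_1,\dots,c_T$, and rename their elements so that they use pairwise disjoint finite universes $R_1,\dots,R_T$. Give each variable of $\Gamma$ the union of its $T$ values. This satisfies the formula.

For the last claim, let $\Gamma$ state that sets $E_\xi$, for $\xi\in X$, are pairwise disjoint and that $P_k=\bigcup\{E_\xi:\xi_k=1\}$. Then $M(\Gamma,\bar P)=\mathbb NX$. □

By adding equations, we may use linear terms as the entries of the vectors $c_t$.

### 3.2 Short permutations

One element adds at most 1 to each size. The next proof nevertheless lets a single element determine a number in $[p]$, at an average cost of $O(1)$ sizes per number.

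**Lemma 2 (Short permutations).** *Let $p$ be an odd prime and $s\ge1$. The relation "$x^1,\dots,x^s\in\mathrm{Perm}(p)$" is defined by a flat formula of length $O(p^5+sp)$ whose constants lie in $[p]$.*

*Proof.* Let $\mathbb A=\mathbb F_p^2$. Let $\mathcal R$ be the space of functions $\mathbb A\to\mathbb F_p$ given by polynomials of total degree at most $p-2$. Since $\sum_{t\in\mathbb F_p}t^e=0$ for $0\le e\le p-2$, every $f\in\mathcal R$ sums to zero on every line of $\mathbb A$.

The monomials of degree at most $p-2$ are linearly independent as functions. So $\mathcal R$ has dimension $hp$, where $h=(p-1)/2$. Gaussian elimination gives a set $I\subseteq\mathbb A$ of $hp$ points and, for each $q\in I$, a function $f_q\in\mathcal R$ that is 1 at $q$ and 0 on $I\setminus\{q\}$. Split $I$ into ordered blocks $I_0,\dots,I_{h-1}$ of $p$ points each. Call $x\in[p]^I$ *good* if its restriction to every block lies in $\mathrm{Perm}(p)$. Write $\hat x\in\mathbb N^{\mathbb A}$ for the extension of $x$ by zeros.

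For $q\in I$ and $a\in[p]$, take the union of the $a$ lines through $q$ with slopes in $[a]$, and remove $q$. Let $\mathrm{star}(q,a)\in\{0,1\}^{\mathbb A}$ be the indicator vector of the result. These lines meet only at $q$. Writing $e$ for unit vectors, we therefore have that
$$\mathrm{star}(q,a)+a\,e_q\ \text{ is a sum of $a$ indicator vectors of lines.} \tag{2}$$

Let $X_1$ be the set of indicator vectors of all lines, and let
$$X_2=\{(\mathrm{star}(q,a),\,e_q,\,e_{(j,a)}) : j\in[h],\ q\in I_j,\ a\in[p]\}.$$
The three parts of a member of $X_2$ are indexed by $\mathbb A$, $I$ and $[h]\times[p]$. We claim that $x\in[p]^I$ is good if and only if some $c\in\mathbb N^{\mathbb A}$ satisfies
$$(c,\mathbf 1,\mathbf 1)\in\mathbb NX_2\qquad\text{and}\qquad c+\hat x\in\mathbb NX_1, \tag{3}$$
where $\mathbf 1$ is the all-ones vector.

In the first condition, the second part forces exactly one summand for each $q\in I$. The third part forces each value $a$ to be used exactly once in each block. So this condition says precisely that $c=\sum_{q\in I}\mathrm{star}(q,y_q)$ for some good $y$. For such a $y$, (2) gives $c+\hat y\in\mathbb NX_1$.

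If $x$ is good, taking $y=x$ establishes (3). Conversely, if (3) holds, then $\hat x-\hat y$ is an integer combination of indicator vectors of lines. Its inner product with $f_q$ is therefore zero in $\mathbb F_p$. That inner product is $x_q-y_q$. As both numbers lie in $[p]$, we get $x=y$, which proves the claim.

Both $X_1$ and $X_2$ have $O(p^3)$ members, of dimension $O(p^2)$. Take $T=\lceil s/h\rceil$ instances of (3), with the bounds $0\le x_q\le p-1$. They provide at least $s$ independent permutations. By Lemma 1, their total length is $O(p^5+Tp^2)=O(p^5+sp)$. □

**Example 1.** For $p=3$, the space $\mathcal R$ consists of the affine functions, and we may take $I=\{(0,0),(1,0),(0,1)\}$. For $x=(0,1,2)$ the three stars are $\emptyset$, $\{(0,0),(2,0)\}$ and $\{(1,1),(2,1),(1,2),(2,0)\}$. The first coordinates of these six points sum to $8\equiv-1$, and the second coordinates to $4\equiv-2$, modulo 3. Thus $c$ determines the entries 1 and 2 of $x$. □

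### 3.3 Applying a permutation

Given finite sets $P_0,\dots,P_{p-1}$, let $Q_a$ be the set of elements that belong to at least $p-a$ of them, for $a\in[p]$. Let $G_p$ be the set of all pairs $\big((|P_i|)_{i\in[p]},(|Q_a|)_{a\in[p]}\big)$ obtained in this way.

Run bubble sort on the $P_i$, using $(A,B)\mapsto(A\cap B,A\cup B)$ as the comparator. This sorts the membership bits of every element, so its outputs are $Q_0,\dots,Q_{p-1}$. Hence $G_p$ is the set of size vectors of a set pattern with $O(p^2)$ constraints.

**Lemma 3 (Transport).** *Let $x\in\mathrm{Perm}(p)$ and $y,z\in\{0,\dots,U\}^p$. Then $y_i=z_{x_i}$ for all $i$ if and only if $G_p$ contains both*
$$\big((Ux_i+y_i)_i,\ (Ua+z_a)_a\big)\quad\text{and}\quad\big((Ux_i+U-y_i)_i,\ (Ua+U-z_a)_a\big). \tag{4}$$

*Proof.* Assume $y_i=z_{x_i}$ for all $i$. The numbers $Ua+z_a$ are non-decreasing in $a$. Choose a chain $D_0\subseteq\dots\subseteq D_{p-1}$ with these sizes and put $P_i=D_{x_i}$. Then $Q_a=D_a$, which yields the first pair. The same argument with $U-y_i$ and $U-z_a$ yields the second.

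For the converse, let $1\le k\le p$ and $J=\{i:x_i\ge p-k\}$, so that $|J|=k$. Any sets $P_i$ satisfy
$$\sum_{i\in J}|P_i|\le\sum_{a\ge p-k}|Q_a|.$$
Indeed, an element lying in exactly $t$ of the $P_i$ contributes at most $\min(t,k)$ on the left and exactly $\min(t,k)$ on the right.

Apply this inequality to both pairs in (4). Since $\sum_{i\in J}x_i=\sum_{a\ge p-k}a$, the terms involving $U$ cancel, and the two inequalities give
$$\sum_{i\in J}y_i=\sum_{a\ge p-k}z_a.$$
This also holds trivially for $k=0$. Subtracting the identities for consecutive values of $k$ gives $y_i=z_{x_i}$. □

### 3.4 The formula

We use a classical fact about switching networks (Beneš 1965), proved in Appendix A for completeness.

**Lemma 4 (Routing).** *Every permutation of $[p]^k$ is a composition of $2k-1$ permutations that alter only coordinate $1,2,\dots,k,\dots,2,1$, respectively.*

**Theorem 1 (Rearrangements in linear length).** *For $r,U\ge1$ there is a flat formula $\mathit{rearr}_{r,U}(y,z)$ of length $O(r)$ that defines the relation "$y,z\in\{0,\dots,U\}^r$ and $y$ is a rearrangement of $z$". Its constants are $O(rU)$ in absolute value, and it can be computed in time polynomial in $r$ and $\log U$.*

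*Proof.* Let $p$ be the least odd prime with $p^5\ge r$. By Bertrand's postulate, $p^5=O(r)$. Pad $y$ and $z$ with zeros to length $p^5$, which does not affect whether one is a rearrangement of the other. Index the positions by $[p]^5$.

Introduce vectors $w^0=z,w^1,\dots,w^9=y$ with entries between 0 and $U$. Associate the steps $j=1,\dots,9$ with the coordinates $1,2,3,4,5,4,3,2,1$. A *row* of step $j$ is a set of $p$ positions obtained by fixing the other four coordinates. Require that, on each row of step $j$, the vector $w^j$ be a rearrangement of $w^{j-1}$. By Lemma 4, these $9p^4$ requirements can be met exactly when $y$ is a rearrangement of $z$.

By Lemma 3, each requirement is expressed by a fresh vector $x\in\mathrm{Perm}(p)$ and two memberships in $G_p$. Lemma 2 defines all the vectors $x$ in length $O(p^5+9p^4\cdot p)$. Lemma 1 defines all the memberships in length $O(p^2+18p^4\cdot2p)$. The total length is $O(p^5)$, no constant exceeds $pU$, and every step of the construction takes polynomial time. □

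Taking $U=r$ and $z=(0,\dots,r-1)$, we obtain a flat formula $\mathit{perm}_r(x)$ of length $O(r)$ that defines $\mathrm{Perm}(r)$.

## 4 Lower bounds for cardinality solving

All members of $\mathrm{Perm}(r)$ have the same squared norm $\rho=\sum_{a\in[r]}a^2$. This has two consequences for distinct $\sigma,\tau\in\mathrm{Perm}(r)$:
$$\tfrac12(\sigma+\tau)\notin\mathrm{Perm}(r),\qquad\qquad \sigma\cdot\tau\le\rho-1. \tag{5}$$
The first gives the unconditional bound, and the second gives the bound for arbitrary algorithms.

### 4.1 Translations into integer programs

$\mathsf{solve\_size}$ generates linear systems from the set and size constraints, and then conjoins each system with the arithmetic constraints. If such a method is to be correct whenever the arithmetic constraints fix all the sizes, its systems must describe the size vectors exactly.

**Definition 4 (Cover).** A *$(K,v)$-cover* of $M\subseteq\mathbb Z^d$ is a list of $K$ systems of linear equations and inequalities over variables $m_1,\dots,m_d$ and auxiliary variables. In each system at most $v$ variables are required to be integers, and the others are rational. The projections of the solution sets on $(m_1,\dots,m_d)$ must have union $M$. □

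The definition does not limit the number of inequalities, their coefficients, or the time needed to find them.

**Theorem 2 (Size of covers).** *For every $r\ge2$ there are a set pattern $\Gamma$ of length $O(r)$ and a tuple $\bar P$ of $O(r)$ variables such that every $(K,v)$-cover of $M(\Gamma,\bar P)$ satisfies*
$$v+\log_2K\ \ge\ r\log_2r-O(r).$$

*Proof.* Write $\mathit{perm}_r$ as $\Gamma\land\bigwedge_k size(P_k,m_k)\land\Lambda$, where $\Lambda$ is its arithmetic part. Let $t=O(r)$ be its number of integer variables. For each $\sigma\in\mathrm{Perm}(r)$, choose a solution of $\mathit{perm}_r$ with $x=\sigma$. Then choose a system of the cover, and a solution of that system, with the same values of the $m_k$.

Suppose that $r!>K2^{v+t}$. Then two distinct permutations $\sigma,\tau$ use the same system and agree in the parity of every integer variable, both of the system and of $\mathit{perm}_r$. Average their numerical values. The result satisfies $\Lambda$ and the system, including the integrality requirements. So its $m_k$ form a vector of $M(\Gamma,\bar P)$, and it extends to a solution of $\mathit{perm}_r$. In that solution $x=\frac12(\sigma+\tau)$, contrary to (5).

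Hence $v+\log_2K\ge\log_2r!-t$. □

Thus, on $n$ variables, a translation that uses $o(n\log n)$ integer variables per program must generate $n^{\Omega(n)}$ programs in the worst case. Observe that the hard instance itself contains no arithmetic constraints and no integer constants.

### 4.2 Arbitrary algorithms

The statement FPT = W[1] is equivalent to the existence of an algorithm that detects a $k$-clique in an $N$-vertex graph in time $f(k)N^{O(1)}$, for some computable $f$ (Downey and Fellows 1995).

**Theorem 3 (Dependence on the number of variables).** *If satisfiability of flat formulas is decidable in time $n^{o(n)}L^{O(1)}$, then FPT = W[1]. This holds even for formulas with $O(n)$ set and size constraints and with constants of absolute value $O(n^3)$, the number of linear inequalities being unrestricted.*

*Proof.* Let a simple graph with $N\ge2$ vertices and an integer $k$ with $2\le k\le N$ be given. Let $r$ be least with $r!\ge N$. Then $r!\le rN\le N^2$. Fix a surjection $\nu$ from $\mathrm{Perm}(r)$ onto the vertices.

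Take $k$ copies $\mathit{perm}_r(x^1),\dots,\mathit{perm}_r(x^k)$ on disjoint variables. For all $i<j$, and all $\sigma,\tau$ such that $\nu(\sigma)$ and $\nu(\tau)$ are equal or non-adjacent, add
$$\sigma\cdot x^i+\tau\cdot x^j\le2\rho-1.$$
By (5), this inequality fails exactly when $x^i=\sigma$ and $x^j=\tau$. So the formula is satisfiable if and only if the graph has a $k$-clique. It is built in time $N^{O(1)}$ and has $n$ variables, where $kr\le n\le Ckr$ for an absolute constant $C$. It also meets the stated restrictions.

Let the assumed algorithm take time $O(n^{n/\lambda(n)})L^{O(1)}$. Compute $r_0=r_0(k)$ with $r_0\ge Ck$ and $\lambda(r_0)\ge8Ck$. If $r<r_0$, then $N\le r_0!$ and we use exhaustive search. Otherwise $n\le r^2$, and the inequality $r^r\le(r!)^2$ gives
$$n^n\le r^{2Ckr}\le(r!)^{4Ck}\le N^{8Ck}.$$
Since $n\ge r_0$, we have $n^{n/\lambda(n)}\le N$. The algorithm then runs in time $N^{O(1)}$, with an exponent independent of $k$. □

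The formulas above contain many inequalities. If large constants are allowed, the whole formula can be kept short. Recall that Subset Sum asks whether some of $N$ given non-negative integers add up to a given target $t\ge0$.

**Theorem 4 (Dependence on the length).** *An instance of Subset Sum with $N\ge4$ items can be turned, in polynomial time, into a flat formula of length $O(N/\log N)$ that is satisfiable exactly when the instance has a solution. Hence, if flat formulas are decidable in time $\ell^{o(\ell)}L^{O(1)}$, then Subset Sum is decidable in time $2^{o(N)}$ times a polynomial in its bit size.*

*Proof.* Let $w=\lfloor\frac12\log_2N\rfloor$ and $g=\lceil N/w\rceil$. After padding with zeros, write the items as $a_{ij}$, with $i\in[g]$ and $j\in[w]$. Put
$$B=2+t+\sum_{i,j}a_{ij},\qquad D=\Big\{\sum_{j\in[w]}b_jB^j: b\in\{0,1\}^w\Big\},\qquad V=\max D.$$
Note that $|D|\le\sqrt N$.

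We first define "$y_0,\dots,y_{g-1}\in D$" in length $O(g+|D|)$. Form the list of the terms $2y_i+1$ and the numbers $2\delta$, for $\delta\in D$. Using Theorem 1 with $U=2V+1$, state that $(2u_k+\varepsilon_k)_{k\in[g+|D|]}$ is a rearrangement of this list, where the $u_k$ and $\varepsilon_k$ are new variables. Add
$$0\le\varepsilon_k\le1,\qquad \varepsilon_0=0,\qquad -V(1-\varepsilon_k)\le u_k-u_{k-1}\le V(1-\varepsilon_k)\quad(k\ge1).$$
If $\varepsilon_k=0$, then $u_k\in D$ by parity. If $\varepsilon_k=1$, then $u_k=u_{k-1}$. So all $u_k$, and hence all $y_i$, lie in $D$. Conversely, if all $y_i$ lie in $D$, then sorting the list satisfies the constraints.

Now write $y_i=\sum_jb_{ij}B^j$, with $b_{ij}\in\{0,1\}$, and let $C_i=\sum_ja_{ij}B^{w-1-j}$. Expand $\sum_iC_iy_i$ in powers of $B$. Each coefficient contains each item at most once, so it is smaller than $B$ and there are no carries. The coefficient of $B^{w-1}$ is $\sum_{i,j}a_{ij}b_{ij}$. It equals $t$ exactly when there are integers $\mathit{lo}$ and $\mathit{hi}$ with
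$$\sum_iC_iy_i=\mathit{lo}+tB^{w-1}+B^w\mathit{hi},\qquad 0\le \mathit{lo}\le B^{w-1}-1.$$
Adding these constraints completes the formula. Its length is $\ell=\Theta(N/\log N)$, so $\ell\log\ell=O(N)$. □

## 5 A solver that matches the lower bounds

We now replace the enumeration of all sets of regions with a much shorter one.

### 5.1 A small cover

**Lemma 5 (Few periods).** *Given $X\subseteq\{0,1\}^d$, with $d\ge2$, one can compute in time $d^{O(d)}$ a list of pairs $(w,H)$, with $w\in\mathbb NX\cap[8d^3]^d$, $H\subseteq X$ and $|H|<2d$, such that $\mathbb NX$ is the union of the sets $w+\mathbb NH$.*

*Proof.* Discard the zero vector from $X$, and let $\mathbf A$ be a matrix whose columns are the remaining vectors. For $b\in\mathbb NX$, let $\mathrm{can}(b)$ be the lexicographically least $\mu\in\mathbb N^X$ with $\mathbf A\mu=b$. Call these vectors *canonical*.

If $\mu$ is canonical and $\mu'\in\mathbb N^X$ satisfies $\mu'\le\mu$ componentwise, then $\mu'$ is canonical. Otherwise $\mu-\mu'+\mathrm{can}(\mathbf A\mu')$ would be a lexicographically smaller representation of $\mathbf A\mu$. So $\mathbf A$ is injective on the vectors below $\mu$. If $k$ entries of $\mu$ are at least $t$, counting the vectors supported on those entries and bounded by $t$ gives
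$$(t+1)^k\le(kt+1)^d.$$
This fails for $t=1$ and $k=4d^2$, because $16^d>4d^2+1$. It also fails for $t=k=2d$. Hence $\mu$ has fewer than $4d^2$ non-zero entries, and $H=\{\xi:\mu_\xi\ge2d\}$ has fewer than $2d$ members.

Let $W=\mathbb NX\cap[8d^3]^d$. Then $w=\sum_{\xi\notin H}\mu_\xi\xi$ lies in $W$, and $\mathbf A\mu\in w+\mathbb NH$. Moreover, the indicator vector of $H$ lies below $\mu$, so it is canonical. Therefore $H$ is determined by its sum: it is the support of $\mathrm{can}(s)$, where $s=\sum_{\xi\in H}\xi\in W$.

It thus suffices to list the pairs $(w,H)$ in which $w\in W$ and $H$ is the support of some $\mathrm{can}(s)$, with $s\in W$ and $|H|<2d$. Every resulting set $w+\mathbb NH$ is contained in $\mathbb NX$.

Finally, $W$ and its canonical vectors are computed by dynamic programming over $[8d^3]^d$. We have $\mathrm{can}(0)=0$. For $b\ne0$, the vector $\mathrm{can}(b)$ is the least of the vectors $\mathrm{can}(b-\xi)+e_\xi$ with $\xi\in X$ and $b-\xi\in W$. If there is no such $\xi$, then $b\notin W$. □

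Together with (1), this gives every $M(\Gamma,\bar P)\subseteq\mathbb N^d$ a $(d^{O(d)},2d)$-cover. So Theorem 2 is tight up to a constant factor.

### 5.2 The solver

We use the theorem of Kannan (1987) that feasibility of an integer program with $k$ variables and $L$ bits is decidable in time $k^{O(k)}L^{O(1)}$.

**Algorithm 1.** The input is a flat formula with set variables $A_1,\dots,A_d$, where we may assume $d\ge2$.

1. Compute the set $X\subseteq\{0,1\}^d$ of Boolean solutions of its set pattern.
2. Compute the pairs $(w,H)$ of Lemma 5.
3. For each pair, introduce integer variables $\mu_\xi\ge0$, for $\xi\in H$. Replace every $size(A_j,m)$ with $m=w_j+\sum_{\xi\in H}\xi_j\mu_\xi$, drop the set pattern, and solve the resulting integer program.
4. Accept if one of these programs is feasible.

**Theorem 5 (Flat formulas).** *Algorithm 1 decides flat formulas in time $n^{O(n)}L^{O(1)}$. It solves $n^{O(n)}$ integer programs with $O(n)$ variables each.*

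*Proof.* Correctness follows from (1) and Lemma 5. Step 1 takes time $2^dL^{O(1)}$ and step 2 takes time $d^{O(d)}$. Each program has at most $n+2d$ variables and polynomial bit size, so Kannan's theorem gives the time bound. □

Nested sets, membership, disequalities and disjunction can be added if the formula is measured by its length.

**Theorem 6 (The whole language).** *Satisfiability of $\mathcal L_{|\cdot|}$ formulas, under the semantics of Section 2.1, is decidable in time $\ell^{O(\ell)}L^{O(1)}$.*

The proof is in Appendix B. It treats the elements named in the formula by dynamic programming and all other elements by Lemma 5.

### 5.3 Discussion

The inference rules of Cristiá and Rossi (2021, Section 7.2) name the sizes of existing set variables, add linear constraints on them, and call the arithmetic solver. They thus use $O(n)$ integer variables. By Theorem 2, rules of this kind that inspect only the set and size constraints cannot be complete, even if they may split into $n^{o(n)}$ cases. Theorem 3 also covers rules that inspect the arithmetic constraints.

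**Corollary 1 (Inference rules).** *Suppose that flat formulas are decidable in time $n^{o(n)}L^{O(1)}$, in particular in polynomial time, when integer programs with $O(n)$ variables are solved at no cost. Then $k$-Clique has a bounded-error randomized algorithm with running time $f(k)N^{O(1)}$.*

*Proof.* Reis and Rothvoss (2023) solve an integer program with $v$ variables, with high probability, in time $(\log 2v)^{O(v)}$ times a polynomial in its bit size. Answer each call in this way, repeating it often enough to keep the total error below $1/3$. Since $(\log n)^{O(n)}=n^{o(n)}$, flat formulas are then decided in randomized time $n^{o(n)}L^{O(1)}$. The proof of Theorem 3 applies unchanged. □

This answers the question of Cristiá and Rossi only for rules that introduce few integer variables. Some such restriction is necessary when ILP calls are free. Flat satisfiability is in NP (Kuncak and Rinard 2007), so it reduces in polynomial time to a single, larger integer program.

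## 6 Related work

Flat formulas belong to quantifier-free Boolean algebra with Presburger arithmetic. Marnette et al. (2005) place that logic in PSPACE. Kuncak and Rinard (2007) place it in NP by showing that $O(d\log d)$ non-empty regions suffice for $d$ sizes. Enumerating those regions gives $2^{O(n^2\log n)}$ integer programs, against $2^{O(n\log n)}$ in Theorem 5. Their bound rests on the pigeonhole argument of Eisenbrand and Shmonin (2006), which Lemma 5 also uses.

Eisenbrand and Weismantel (2020) and Jansen and Rohwedder (2019) decide whether a *given* vector lies in $\mathbb NX$, with dependence $d^{O(d)}$ on the dimension when $X\subseteq\{0,1\}^d$. In our setting the vector is unknown and subject to arbitrary linear constraints. Goemans and Rothvoss (2020) and Jansen and Klein (2020) treat that problem for more general generators, with doubly exponential dependence on $d$.

The closest lower bound is due to Knop et al. (2020). Assuming ETH, they exclude time $2^{o(d\log d)}$ for integer programs with $d$ equations and a 0/1 matrix. The direct translation of their instances uses a set variable for each of $\Theta(d\log d)$ columns. It therefore gives no superexponential bound in the number of variables or in the length. Their detecting matrices, combined with our Lemma 1, offer another route to a bound like Theorem 2. Theorems 3 and 4 use the additional structure provided by Theorem 1.

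The parity argument in Theorem 2 is the midpoint lemma of Lubin et al. (2017). The last step of Theorem 3 is a standard argument in parameterized complexity (see Chen et al. 2006). Molter (2026) has recently based slightly superexponential lower bounds for other problems, such as Permutation Hitting, on FPT ≠ W[1].

Goemans (2015) uses sorting networks to describe the convex hull of $\mathrm{Perm}(r)$ with $O(r\log r)$ linear inequalities and auxiliary real variables, and proves this optimal. Theorem 1 defines $\mathrm{Perm}(r)$ itself in length $O(r)$, using sets and integers. Several of its ingredients are classical. Lemma 2 uses the decoding of Reed–Muller codes along lines. The inequality in Lemma 3 is the easy half of the Gale–Ryser theorem (Ryser 1957). The proof of Theorem 4 combines Kronecker substitution with a sorted-list lookup similar to that of Gabizon and Williamson (2020).

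## 7 Concluding remarks

We have shown that flat formulas define permutations in linear length. For translations of set constraints on $n$ variables into $K$ programs with $v$ integer variables, the optimal worst-case value of $v+\log K$ is therefore $\Theta(n\log n)$. Unless FPT = W[1], the factor $n^{O(n)}$ in the running time of Algorithm 1 cannot be replaced by $n^{o(n)}$. These results are asymptotic: the constants in the construction are large, and we have not implemented the solver.

Theorem 3 uses small constants and many inequalities, whereas Theorem 4 uses few symbols and large constants. We do not know whether formulas of length $\ell$ with constants bounded by $\ell^{O(1)}$ can be decided in time $\ell^{o(\ell)}$. By Theorem 2, such an algorithm cannot work by enumerating a cover with $O(\ell)$ integer variables per system.

## Appendix A Proof of Lemma 4

We use induction on $k$, the case $k=1$ being trivial. Let $\pi$ be a permutation of $[p]\times Y$, where $Y=[p]^{k-1}$. Form a bipartite multigraph on two copies of $Y$, with an edge from $y$ to $y'$ for each pair $(a,y)$ such that $\pi(a,y)=(a',y')$. This graph is $p$-regular, so by König's theorem its edges have a proper coloring with colors in $[p]$.

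If the edge of $(a,y)$ has color $b$, use the route
$$(a,y)\mapsto(b,y)\mapsto(b,y')\mapsto(a',y').$$
The first and last steps are permutations that alter only the first coordinate. For each fixed $b$, the middle step is a permutation of $Y$. Decompose these $p$ permutations by the induction hypothesis and perform them side by side. □

## Appendix B Proof of Theorem 6

The procedure tries all the choices described below. There are $\ell^{O(\ell)}$ of them in total.

*Removing disjunctions and compound terms.* Choose a set of atoms whose truth makes the formula true. Introduce a variable for every set or ur subterm and for every maximal integer subterm. Express $A=\emptyset$ by $size(A,m)\land m=0$. Express $A=\{x\sqcup B\}$ by
$$un(S,B,A)\land x\in S\land size(S,m)\land m=1,$$
with $S$ and $m$ fresh. We obtain a conjunction of length $O(\ell)$. It consists of linear equations and inequalities, *definitions* $a=f(x_1,\dots,x_k)$ of ur-variables with $k\ge0$, and constraints based on $un$, $\parallel$, $size$, $\in$, $\notin$, $=$ and $\ne$ between variables.

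*Fixing equalities and an order.* Choose a partition of the variables into classes of the same sort, and merge each class. From now on we seek solutions in which distinct variables have distinct values. The constraints $x=y$ and $x\ne y$ are then decided syntactically, and we discard the choice if one of them is false.

Choose a linear order $\prec$ on the variables, with the integer variables first. Add $m+1\le m'$ for consecutive integer variables $m\prec m'$. Discard the choice unless both of the following hold:

- in every definition, the arguments precede the defined variable;
- two definitions have the same left side exactly when they have the same right side.

Call a solution *ordered* if distinct variables have distinct values, and $x\prec A$ whenever the value of $x$ belongs to the value of $A$. Every solution of the input gives an ordered solution for some surviving choice. To see this, merge the variables with equal values, order the integer variables by value, and order the others by the nesting depth of their values.

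*Named elements.* Let $A_1,\dots,A_d$ be the set variables. We may assume $d\ge2$, by adding to the input a disequality between two fresh set variables. Let $X\subseteq\{0,1\}^d$ be the set of Boolean solutions of the $un$ and $\parallel$ constraints. It contains the zero vector. For each variable $x$ of any sort, let $X_x$ consist of the $\xi\in X$ such that:

- $\xi_j=1$ whenever $x\in A_j$ is a constraint;
- $\xi_j=0$ whenever $x\notin A_j$ is a constraint or $x\not\prec A_j$.

A *skeleton* consists of a vector $\xi^x\in X_x$ for each variable $x$, together with $d$ further vectors from $X$. We require that for all $i\ne j$, one of these vectors *separates* $i$ and $j$, that is, has different entries at $i$ and $j$.

**Claim.** *An ordered solution exists if and only if, for some skeleton with sum $s$ and some $b\in s+\mathbb NX$, the arithmetic constraints are satisfiable together with the equations $m=b_j$, one for each constraint $size(A_j,m)$.*

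Suppose that an ordered solution is given. Let $\xi^x$ be the membership vector of the value of $x$. Since the sets $A_j$ are distinct, every pair $i\ne j$ is separated by the membership vector of some element. While some pair is not yet separated, add such a vector. Its element is not the value of a variable and has not been used before. Each addition refines the partition of $\{1,\dots,d\}$ into unseparated classes, so fewer than $d$ vectors are added. Pad them with zero vectors. The remaining elements contribute a vector of $\mathbb NX$ to the sizes, as required.

Conversely, write $b-s$ as a sum of members of $X$. Take a new constant for each summand and for each of the $d$ further vectors of the skeleton. Assign values along $\prec$ as follows.

- Integer variables take their values from the arithmetic solution.
- An ur-variable with a definition takes the value of its right side. Any other ur-variable takes a new constant of its own.
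- $A_j$ consists of the values of the variables $x$ with $\xi^x_j=1$, all of which precede it, and of the new constants whose vectors have a 1 at $j$.

We show by induction along $\prec$ that the value of each variable differs from all earlier values. Only variables of the same sort need to be compared. For integers this follows from the added inequalities. For ur-variables it follows from the choice of new constants, the conditions on definitions, the freeness of the constructors and the induction hypothesis.

For $A_i\prec A_j$, take a skeleton vector that separates $i$ and $j$. If it is one of the further vectors, its constant lies in exactly one of the two sets. If it is $\xi^x$, then $x\prec A_j$. All variables whose values were put into either set precede $A_j$, so their values are distinct by the induction hypothesis. Hence the value of $x$ lies in exactly one of the two sets.

All the elements used are therefore distinct, and each has its intended membership vector. So all set constraints hold, the size vector is $b$, and the solution is ordered. This proves the claim.

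*Running time.* The possible sums of skeletons are computed by choosing their $O(\ell)$ vectors one at a time. It suffices to remember the partial sum and the partition of $\{1,\dots,d\}$ into unseparated classes. This dynamic program has $\ell^{O(\ell)}$ states, each with at most $2^d$ transitions.

For each sum $s$ reached with a partition into singletons, and each pair $(w,H)$ of Lemma 5, test the condition of the claim with $b\in s+w+\mathbb NH$. This is an integer program with $O(\ell)$ variables and polynomial bit size. Kannan's theorem solves it in time $\ell^{O(\ell)}L^{O(1)}$, which gives the stated bound. □
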